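\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\ensuremath{\mathbf{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\efc}{\mathit{efc}}
\parskip\smallskipamount

\title{The complexity of scheduling energy storage\\ under uncertain demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Stores which cover a period of energy shortfall can be scheduled to
  minimise expected energy unserved (EEU) by a greedy rule.  When deep
  shortfalls cost more per unit than shallow ones, the objective becomes a
  convex weighted EEU.  Cruise and Zachary minimised this for known demand
  and left open the case of random demand.  We show that, for Markov
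  demand, any convex weighting and any number of stores, the problem has a
  polynomial-time approximation scheme.  We also show that, for every
  weighting other than EEU above a fixed threshold, approximating the
  optimum to inverse-polynomial accuracy is PSPACE-hard.  For quadratic
  weighting this holds even when the demands in different periods are
  independent.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The contribution of storage to the adequacy of an electricity system depends
on how it is operated during periods of shortfall.  Each store is limited in
both power and energy, so the stores must be coordinated, and this must be
done before the course of the shortfall is known.  When the objective is
\emph{expected energy unserved} (EEU) and there is no recharging, the
solution is simple.  One serves as much demand as possible, drawing first on
the stores which could run for longest.  This was shown by Cruise and
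Zachary~\cite{CZ} and by Evans \emph{et al.}~\cite{ETA}; see~\cite{ZTECA}
for a unified account.  Dispatch which minimises EEU underlies work on the
valuation of storage in capacity markets~\cite{ZWD,ZZZX}.

However, EEU does not distinguish a long voltage reduction from a short
blackout, and shortfalls in systems which rely on storage tend to be
deep~\cite{Hanser}.  Cruise and Zachary therefore also considered a
\emph{weighted} EEU, in which unmet demand is charged through a convex
function.  They solved this problem for deterministic demand.  For
stochastic demand they left it open, suggesting either dynamic programming
or a heuristic re-optimisation against forecasts.

Dynamic programming needs one dimension for each store, and the bounds for
stochastic dual dynamic programming are likewise exponential in the
dimension~\cite{Lan}.  Approximation schemes are known for related problems
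with a single store~\cite{HNO}, and for selection problems with independent
arrivals and nested constraints of bounded depth~\cite{ANSS}.  In the other
direction, the classical PSPACE-hardness results for sequential decisions
use discrete choices or probabilities which depend on the
decisions~\cite{Pap,DS}.  The present problem is convex and its randomness
is exogenous.  The hardness results of~\cite{HNO} for one store do not
obstruct additive approximation, which is achieved there by discretisation.

The present paper gives both an approximation scheme and a hardness theorem.
For fixed $\delta>0$ we compute, in polynomial time, a policy which uses
stores larger by a factor $1+\delta$ and does at least as well as the best
policy for the original stores.  With no enlargement we obtain a fraction
$1-\delta$ of the greatest possible reduction in weighted EEU, in nearly
linear time.  The dependence on $1/\delta$ is exponential, and we show that
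it cannot be made polynomial unless $\mathrm{PSPACE}=\mathrm{BPP}$.  Indeed
there is a dichotomy: either the weighting reduces to EEU above a threshold,
and the greedy rule is optimal, or the problem is PSPACE-hard.

Section~\ref{sec:model} gives the model and Section~\ref{sec:profiles}
recalls which schedules a set of stores can deliver.  The approximation
scheme is in Section~\ref{sec:approx}.  In Section~\ref{sec:games} we
construct a family of hard sequential games, and in Section~\ref{sec:exact}
we make a set of stores play them.  Section~\ref{sec:contributions}
considers the valuation of stores, and Section~\ref{sec:examples} gives two
examples.

\section{Model}
\label{sec:model}

We use the model of~\cite{CZ}, with time divided into periods $t=1,\dots,T$
of unit length.  Its components are:
\begin{compactenum}[(a)]
\item a nonnegative \emph{demand} $d(t)$, which is a function of $t$ and of
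  the state $X(t)$ of a finite, possibly time-inhomogeneous, Markov chain;
  we write $m$ for the total number of its initial states and of its
  possible transitions in all periods;
\item a set $S$ of $n$ \emph{stores}, which cannot recharge, where store $i$
  has rate constraint $P_i>0$ and capacity $E_i>0$.
\end{compactenum}
A \emph{policy} specifies rates $r_i(t)$, depending only on
$X(1),\dots,X(t)$, such that always
\[
  0\le r_i(t)\le P_i,\qquad \sum_{t=1}^T r_i(t)\le E_i .
\]
We call the sequence $r(t)=\sum_i r_i(t)$ its \emph{schedule}.  A
\emph{weighting} is a convex nondecreasing function $w$ on the real line
which vanishes on $(-\infty,0]$.  The problem is:
\begin{compactitem}
\item[\Pb:] choose a policy to minimise the weighted EEU
  $\displaystyle\E\sum_{t=1}^T w\bigl(d(t)-r(t)\bigr)$.
\end{compactitem}
Nothing is gained by exceeding the demand, so we may impose or drop the
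condition $r(t)\le d(t)$ as is convenient.  Let $V(S)$ be the minimum, so
that $V(\emptyset)$ is the weighted EEU without storage.  For $\theta>0$,
let $\theta S$ be obtained from $S$ by multiplying every rate and capacity
by $\theta$.

\section{Storage profiles and deliverable schedules}
\label{sec:profiles}

Number the stores in decreasing order of $E_i/P_i$.  Define $\Phi$ on
$[0,\infty)$ by
\[
  \Phi(P_1+\dots+P_i)=E_{i+1}+\dots+E_n,\qquad i=0,\dots,n,
\]
with linear interpolation between these breakpoints and $\Phi=0$ beyond the
last.  Thus $\Phi(p)$ is the energy lying above the level $p$ in the storage
profile of~\cite{CZ}.  We use the following known result
(see~\cite[Theorems 1 and 2]{CZ} and, in this
form,~\cite[Corollary 2.1]{ZTECA}).  A nonnegative schedule can be delivered
by $S$ if and only if
\begin{equation}
  \label{eq:deliver}
  \sum_{t=1}^T (r(t)-p)^+\le\Phi(p)\qquad\text{for all }p\ge0,
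\end{equation}
and it is then delivered by the \emph{longest residual time first} (LRTF)
rule, which makes no use of the future.  (The rule is defined in continuous
time; we average its rates over each period.)

Hence a policy may be identified with a non-anticipative schedule which
always satisfies~\eqref{eq:deliver}.  The left side of~\eqref{eq:deliver} is
convex in $p$, so only the breakpoints of $\Phi$ need be checked.

We call $w$ a \emph{threshold weighting} if $w(d)=c(d-k)^+$ for some
$c,k\ge0$.  The problem \Pb\ is then that of minimising EEU for the demand
$(d(t)-k)^+$, and is solved by the greedy LRTF policy~\cite[Theorem 2]{CZ}.

\section{Approximate minimisation of weighted EEU}
\label{sec:approx}

We slice the total output into layers, across each of which $\Phi$ falls by
a fixed factor.  Layers far above a given one hold little energy compared
with it, and so the layers may be split into blocks of bounded length which
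are scheduled independently.  The errors at the boundaries are made small by
averaging over the positions of the blocks, as in the shifting technique of
Hochbaum and Maass~\cite{HM}.  For part~(b) below we also record energy by
randomised counters, an idea which goes back to Morris~\cite{Morris}.  An
\emph{operation} is an arithmetic operation or an evaluation of $w$.

\begin{theorem}
  \label{thm:approx}
  Let $0<\delta<1$.  For any instance of \Pb\ and any weighting, each of the
  following may be computed and carried out.
  \begin{compactenum}[(a)]
  \item A number $\hat V\le V(S)$, and a policy for $(1+\delta)S$ with
    weighted EEU at most $\hat V$, in
    $O(n\log n)+m\,(2T/\delta)^{O(1/\delta^2)}$ operations.
  \item A policy for $S$ which reduces the weighted EEU from $V(\emptyset)$
    by at least $(1-\delta)(V(\emptyset)-V(S))$, in
    $O(n\log n)+m\log^2(2T)\,(2/\delta)^{O(1/\delta^2)}$ operations.
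  \end{compactenum}
\end{theorem}

\begin{proof}
  Let $M=\lceil10/\delta\rceil$ and $\eps=1/M$.  Replacing $P_i$ by
  $\min(P_i,E_i)$, and then $E_i$ by $\min(E_i,TP_i)$, does not change the
  available policies.  So assume that $1\le E_i/P_i\le T$.  With
  $P=\sum_iP_i$, we have $P-p\le\Phi(p)\le T(P-p)$ on $[0,P]$.  Put
  $\sigma=\eps P/T$, and note that $\eps S$ can deliver the constant
  schedule $\sigma$.

  \emph{Layers.}  Define $p_j$ by
  $\Phi(p_j)=\Phi_j=(1+\eps)^{-j}\Phi(0)$, and let $J$ be least such that
  $\Phi_J\le\sigma$.  Then $J=O(M\log(MT))$ and $P-p_J\le\sigma$.  For
  $0\le j<J$, the part of a rate $a$ which lies in layer $j$ is
  \[
    z_j(a)=\min\bigl((a-p_j)^+,\,p_{j+1}-p_j\bigr).
  \]
  Let the set $A$ consist of $0$ and of those numbers $(1+\eps)^{-i}p_J$,
  $i=0,1,\dots$, which are at least $\sigma$.  Take an optimal schedule
  $r^*$, and let $a^*(t)$ be the largest element of $A$ not exceeding
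  $r^*(t)$.  Then $r^*(t)\le(1+\eps)(a^*(t)+\sigma)$ and,
  by~\eqref{eq:deliver},
  \begin{equation}
    \label{eq:ref}
    \sum_t\sum_{i\ge j}z_i(a^*(t))\le\Phi_j,\qquad 0\le j<J .
  \end{equation}
  Put $f_t(a)=w(d(t)-(1+\eps)(a+\sigma))$ and
  $g_{tj}(z)=f_t(p_j)-f_t(p_j+z)$.  For $z\ge0$ each $g_{tj}$ is nonnegative
  and concave.  If $0\le z_j\le p_{j+1}-p_j$ for all $j$, then
  $\sum_{i<j}z_i\le p_j$, and so the convexity of $f_t$ gives
  \begin{equation}
    \label{eq:layers}
    f_t\Bigl(\sum_jz_j\Bigr)\le f_t(0)-\sum_jg_{tj}(z_j).
  \end{equation}
  Equality holds when $z_j=z_j(a)$ for some $a\in A$.  Hence
  \begin{equation}
    \label{eq:lower}
    \E\sum_tf_t(0)-\E\sum_{t,j}g_{tj}\bigl(z_j(a^*(t))\bigr)\le V(S).
  \end{equation}

  \emph{Blocks.}  For each \emph{shift} $s=0,\dots,M^2-1$, cut the list of
  layers into blocks by starting a new block at each $j\equiv s$ modulo
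  $M^2$.  For each block $B$ consider the following decision problem.  Each
  $j\in B$ has a counter which initially holds $(1+\eps)K$ tokens.  In
  period $t$ we observe $X(t)$, choose $a\in A$, and gain
  $\sum_{j\in B}g_{tj}(z_j(a))$.  This action is allowed only if each
  counter $j$ holds at least
  \begin{equation}
    \label{eq:tokens}
    \frac{K}{\Phi_j}\sum_{i\in B,\ i\ge j}z_i(a)
  \end{equation}
  tokens, and the counter then loses this number, rounded to an integer.  We
  maximise the expected total gain by backward induction.

  For (a), take $K=MT$ and round upwards.  Rounding costs each counter at
  most $T=\eps K$ tokens, so by~\eqref{eq:ref} the actions $a^*(t)$ are
  allowed.  The optimal expected gain is therefore at least that of $a^*$.
  For $j\in B$ put $z^s_j(t)=z_j(a(t))$, where the $a(t)$ are the optimal
  actions for $B$.

  For (b), take $K=M^5$ and round to one of the two neighbouring integers
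  at random, without bias, using fresh independent randomness each time.
  Consider playing $a^*$ until an action is refused, and $0$ thereafter.
  Given the whole path of $X$, the rounding errors for $a^*$ at one counter
  are independent, with mean zero and total variance at most $K$.  A refusal
  requires a partial sum of these errors to exceed $\eps K$.  By
  Kolmogorov's inequality, summed over the counters, this has probability at
  most $M^2/(\eps^2K)=\eps$.  The optimal expected gain is therefore at
  least $1-\eps$ times that of $a^*$.  In this case put
  \[
    z^s_j(t)=\E\bigl[z_j(a(t))\mid X(1),\dots,X(t)\bigr],
  \]
  which is computed by carrying forward the conditional distribution of the
  counters.  By concavity this averaging does not reduce the expected gain.
  Further, conditioning on the whole path of $X$ gives the same value, and,
  given that path, the expected number of tokens spent is the expected total
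  of~\eqref{eq:tokens}.

  Thus in both cases, on every path of $X$,
  \begin{equation}
    \label{eq:block}
    \sum_t\sum_{i\in B,\ i\ge j}z^s_i(t)\le(1+\eps)\Phi_j,\qquad j\in B.
  \end{equation}

  \emph{The schedule.}  Let $\bar z_j(t)$ be the average of $z^s_j(t)$ over
  the shifts.  Each layer $i>0$ starts a block for exactly one shift.
  Hence, by~\eqref{eq:block},
  \[
    \sum_t\sum_{i\ge j}\bar z_i(t)
    \le(1+\eps)\Bigl(\Phi_j+\eps^2\sum_{i>j}\Phi_i\Bigr)
    \le(1+\eps)^2\Phi_j=(1+\eps)^3\Phi_{j+1}.
  \]
  Let $r(t)=(1+\eps)^{-3}\sum_j\bar z_j(t)$, so that $r(t)\le p_J$.  For
  $p_j\le p\le p_{j+1}$,
  \[
    \sum_t(r(t)-p)^+\le(1+\eps)^{-3}\sum_t\sum_{i\ge j}\bar z_i(t)
    \le\Phi_{j+1}\le\Phi(p),
  \]
  and so $S$ can deliver $r$.  It follows that $(1+\eps)^5S$ can deliver
  \[
    \hat r(t)=(1+\eps)\Bigl(\sum_j\bar z_j(t)+\sigma\Bigr).
  \]
  Let $\hat V$ be $\E\sum_tf_t(0)$ less the average, over the shifts, of the
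  sum of the optimal expected gains of the blocks.  By~\eqref{eq:layers} and
  concavity, the weighted EEU of $\hat r$ is at most $\hat V$.

  In case (a), \eqref{eq:lower} gives $\hat V\le V(S)$, and we have
  $(1+\eps)^5\le1+\delta$.  In case (b), \eqref{eq:lower} and the inequality
  $f_t(0)\le w(d(t))$ give
  $V(\emptyset)-\hat V\ge(1-\eps)(V(\emptyset)-V(S))$.  Here we use the
  schedule $(1+\eps)^{-5}\hat r$.  The reduction $w(d)-w(d-r)$ is concave in
  $r$ and vanishes at $r=0$, and $(1-\eps)(1+\eps)^{-5}\ge1-\delta$, so this
  schedule has the required property.

  Finally, there are at most $J+M^2$ blocks in all.  Each has
  $O(M\log(MT))$ actions, at most $(2K)^{M^2}$ counter states, and at most
  $2^{M^2}$ rounding outcomes for each action.  This gives the operation
  counts.
\end{proof}

\begin{remark}
  The Markov property is used only in solving the block problems.  The
  reduction to blocks of bounded length holds for any demand process, and
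  also when $w$ depends on $t$ and on $X(t)$.
\end{remark}

\section{Sequential games with linear constraints}
\label{sec:games}

This section prepares for the hardness theorem.  A \emph{game} consists of
finitely many real variables, which are set one at a time in a given order,
and a list of linear inequalities in them with integer data.  A variable is
either \emph{controlled}, when a strategy chooses it as a function of the
earlier variables, or \emph{random}, when it takes each of two given integer
values with probability $1/2$, independently of the past.  The
\emph{violation} $v\ge0$ is the greatest amount by which an inequality
fails.

We call a class of games \emph{hard} if from any quantified Boolean formula
we can construct in polynomial time a game in the class, and a polynomially
bounded integer $G$, as follows.  The numbers of variables and of
inequalities, and the absolute values of all the data, are less than $G$,
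and:
\begin{compactitem}
\item if the formula is true, some strategy always achieves $v=0$, with the
  absolute values of the variables summing to at most $G$;
\item if the formula is false, every strategy has $\E v\ge1/G$.
\end{compactitem}
Deciding the truth of such formulas is PSPACE-complete.

The first step uses Shen's version~\cite{Shen} of Shamir's interactive
proof~\cite{Shamir}.  We arrange that the verifier need remember only one
short message.  Fractional values of the variables then describe a
randomised prover, and so confer no advantage.

\begin{lemma}
  \label{lem:linear}
  The games in which every inequality has the form $x+y\le x'+y'+c$, where
  each of $x,y,x',y'$ is a variable or zero, form a hard class.
\end{lemma}

\begin{proof}
  We may take the formula to be $Q_1y_1\cdots Q_ky_k\,\phi$, where $\phi$ is
  a conjunction of clauses with at most three literals, and each variable
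  occurs at most three times.  (For the last condition, replace the
  occurrences of each variable by innermost existential copies, and join the
  variable and its copies by a cycle of implications.)

  Work over a field $F$ of characteristic $2$.  Let $f$ be the product of
  the polynomials which express the clauses.  It has degree at most $3$ in
  each variable.  If $g_0,g_1$ denote a polynomial $g$ with $y_i$ set to
  $0,1$, define
  \[
    \forall_ig=g_0g_1,\qquad \exists_ig=1-(1-g_0)(1-g_1),\qquad
    L_ig=(1-y_i)g_0+y_ig_1 .
  \]
  The truth value of the formula is
  $Q_1L_1\,Q_2L_1L_2\cdots Q_kL_1\cdots L_k\,f$, and every intermediate
  polynomial has degree at most $3$ in each variable.  Let $s$ be the number
  of operators, and choose $F$ with $6s\le|F|<12s$.

  The protocol starts with the claimed value $1$ and removes the operators
  from the left.  For an operator acting on $y_i$, the prover sends a
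  polynomial $g(y_i)$ of degree at most $3$.  This is claimed to be the
  remaining expression, with the other variables at their current values.
  The verifier checks that the operator applied to $g$ gives the claimed
  value, using the current value of $y_i$ in the case of $L_i$.  It then
  gives $y_i$ a new uniformly random value, and $g(y_i)$ becomes the claimed
  value.  At the end the claimed value must equal $f(y)$.  We check this in
  one further round for each clause, in which the prover repeats the claimed
  value and sends the next partial product of $f(y)$.

  If the formula is true, the honest prover passes every check.  If it is
  false, a false claim can become true only when two distinct polynomials of
  degree at most $3$ agree at a random point.  Every prover then fails a
  check with probability at least $1-3s/|F|\ge1/2$.

  Write the messages as $a_1,\dots,a_\rho$, in a set $A$ of size $|F|^4$,
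  and fix $a_0\in A$.  The check in round $j$ involves only $a_{j-1}$, $a_j$
  and at most four earlier random elements of $F$.  Let the verifier's coins
  be random variables with values $0$ and $1$.  In round $j$ introduce
  controlled variables $x_j(a,a')$, for $a,a'\in A$, with
  \[
    x_j(a,a')\ge0,\qquad \sum_{a'}x_j(a,a')=\sum_{a''}x_{j-1}(a'',a),
  \]
  where for $j=1$ the last sum is replaced by $\mathbf 1\{a=a_0\}$.  For
  each pair $(a,a')$, and each pattern of the relevant coins for which that
  pair fails check $j$, require that $x_j(a,a')$ be at most the number of
  those coins which differ from the pattern.  These are polynomially many
  linear inequalities with coefficients $0,\pm1$.  If the formula is true,
  they are satisfied by the indicators of the honest pairs of messages.

  Conversely, given any strategy, let the prover choose $a_j=a'$ with
  probability proportional to $x_j(a_{j-1},a')^+$, or arbitrarily if these
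  all vanish.  Fix the verifier's coins.  Let $e_j$ be the $\ell^1$ distance
  between $x_j^+$ and the distribution of $(a_{j-1},a_j)$, and let $e_0=0$.
  Then
  \[
    e_j=\sum_a\Bigl|\Pr(a_{j-1}=a)-\sum_{a'}x_j(a,a')^+\Bigr|
    \le e_{j-1}+3|A|^2v .
  \]
  Check $j$ fails with probability at most $e_j+|A|^2v$, and so some check
  fails with probability at most $4\rho^2|A|^2v$.  If the formula is false,
  averaging over the coins gives $\E v\ge1/(8\rho^2|A|^2)$.

  Finally, introduce the partial sums in each inequality as further
  controlled variables, set after the others.  This puts the inequalities in
  the stated form, and loses only a polynomial factor in the violation.
\end{proof}

The constraints~\eqref{eq:deliver} are nested, so we need games with much
more special inequalities.  In an \emph{interval game} the variables are
$u_1,\dots,u_{N-1}$, where the indices are \emph{positions} and need not
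follow the order in which the variables are set.  We write
\[
  Y_\ell=u_\ell+\dots+u_{N-1},\qquad Y_N=0,
\]
and every inequality has the form $Y_a-Y_b\le c$ with $a\ne b$.  Such an
inequality involves only two of the $Y_\ell$.  A relation between four of
them can nevertheless be enforced by making the strategy commit itself
before a coin is tossed.

\begin{lemma}
  \label{lem:interval}
  The interval games form a hard class.
\end{lemma}

\begin{proof}
  Start from a game as in Lemma~\ref{lem:linear}, and put $K=2G$.  The
  positions are divided into consecutive groups, and at the lowest position
  $\ell$ of each group we require $Y_\ell=Y_N$.  Each original variable $x$
  occupies the upper position of a group of two.  We write $[x]$ for the
  value of $Y$ there, and put $[0]=Y_N$.  If $v'$ is the violation in the
  new game, then $|[x]-x|\le v'$.

  Each inequality $x+y\le x'+y'+c$ has a group of four positions.  The
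  middle two hold a controlled variable $u$ and a random variable
  $\gamma=\pm K$.  Let $A$ and $B$ be the values of $Y$ at the first and
  third positions from the top of the group, so that $B-A=u+\gamma$.  We
  require
  \begin{equation}
    \label{eq:gadget}
    [y]\le A\le[x']+K,\qquad [x]\le B\le[y']+c+K .
  \end{equation}
  The original variables are set first, in their original order, then all
  the $u$, and then all the $\gamma$.  The remaining variables are
  controlled and are set last.

  If the original inequality holds, take $u=x-x'$.  Take $A=y$ if
  $\gamma=K$, and $A=x'+K$ if $\gamma=-K$, and make each group sum to zero.
  Since $|x'-y|\le K$, the conditions~\eqref{eq:gadget} hold in both cases.

  If instead the original inequality fails by $v>0$, then either
  $u\ge y'-y+c+v/2$ or $u\le x-x'-v/2$.  When $\gamma=K$,
  \eqref{eq:gadget} gives $u\le y'-y+c+4v'$.  When $\gamma=-K$ it gives
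  $u\ge x-x'-4v'$.  Hence $v'\ge v/8$ with conditional probability at least
  $1/2$.  Applying this to the most violated inequality gives
  $\E v'\ge\E v/16$.  It remains only to enlarge $G$.
\end{proof}

It will turn out that stores are charged for the largest of the $Y_\ell$,
after these have been perturbed by later demands.  The next lemma shows that
independent perturbations suffice to test all the inequalities.

\begin{lemma}
  \label{lem:test}
  Consider a game given by Lemma~\ref{lem:interval}, and a rational
  $q\in(0,G^{-2}]$.  There are independent integer random variables
  $o_1,\dots,o_{N-1}$, with $|o_\ell|\le3G^2$, and a position $I$ determined
  by them, with the following properties.  Put
  $O_\ell=o_\ell+\dots+o_{N-1}$, $O_N=0$, and
  \[
    e(Y)=\max_\ell\,(Y_\ell+O_\ell)-(Y_I+O_I).
  \]
  \begin{compactenum}[(i)]
  \item For every fixed $Y$, with violation $v$, we have
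    $\E\,e(Y)\ge qv/(8G)$.
  \item If $v=0$ and all $|Y_\ell|\le G$, then $\E\,e(Y)\le2G^3q^2$.
  \item $\Pr(I=1)\ge1/N$, and the distribution of $(I,O_I)$ can be computed
    in polynomial time.
  \end{compactenum}
\end{lemma}

\begin{proof}
  Let $D=3G$.  At position $\ell$ exactly one of the following happens.
  \begin{compactitem}
  \item With probability $1/N$ there is a \emph{jump}, and $o_\ell=ND$.
  \item For each inequality $Y_a-Y_b\le c$ with $\min(a,b)=\ell$, there is
    with probability $q$ a \emph{probe} of that inequality.  Writing
    $j=\max(a,b)$, we then take $o_\ell=D(j-\ell-1)+c'$, where $c'=c$ if
    $a=j$ and $c'=-c$ otherwise.
  \item Otherwise $o_\ell=-D$.  This has probability at least $1-2/N$.
  \end{compactitem}
  Let $j^*$ be the lowest position with a jump, or $N$ if there is none.
  Say that an inequality is \emph{tested} if its probe is the only probe and
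  its upper position $j$ equals $j^*$.  In that case put $I=b$.  If no
  inequality is tested, let $I$ be the least maximiser of $O$.

  If the only probe is at a position $\ell<j^*$, then
  \begin{equation}
    \label{eq:probe}
    O_\ell-O_{j^*}=D(j-j^*)+c'.
  \end{equation}
  Thus, for a tested inequality, $(Y_a+O_a)-(Y_b+O_b)=Y_a-Y_b-c$.  Each
  inequality is tested with probability at least
  $(q/N)(1-2/N)^{N-2}\ge q/(8G)$, and this proves (i).

  Every $o_\ell$ is at least $-D$, so $O_{j^*}\ge O_i+D$ for all $i>j^*$.
  If there is no probe below $j^*$, the same holds for $i<j^*$.  If the only
  probe is at $\ell<j^*$, then every $O_i$ with $i\ne\ell,j^*$ is at least
  $D$ below $O_\ell$ or $O_{j^*}$.  By~\eqref{eq:probe}, these two differ by
  at least $2G$ unless the inequality is tested.  Under the hypotheses of
  (ii) it follows that $e(Y)=0$ whenever there is at most one probe.  Two or
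  more probes have probability at most $(Gq)^2$, and then $e(Y)\le2G$.  This
  proves (ii).

  A jump at position $1$ forces $I=1$.  The distribution of $(I,O_I)$ is
  found by recursion from position $N-1$ downwards.  We record the current
  and the greatest values of $O$, the position of the latter, the lowest
  jump, the first probe, the values of $O$ at these two positions, and
  whether there has been a second probe.  This record takes polynomially
  many values.
\end{proof}

\section{Exact minimisation of weighted EEU}
\label{sec:exact}

We now fix the weighting $w$.  We assume that on bounded intervals it can be
evaluated at a rational $d$, to any accuracy $\eta$, in time polynomial in
$1/\eta$ and the length of $d$.

The idea of the reduction is as follows.  Suppose that demand stays at one
level for many periods, and that the marginal cost of unserved energy there
equals the expected future value of stored energy.  Then the total energy
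served during these periods can be varied at almost no cost, and it acts as
a controlled variable.  A large change within a single period is expensive,
so the demand of a single period acts as a random variable.  The level of
demand gives the position of the variable.

\begin{theorem}
  \label{thm:hard}
  Suppose that $w$ is not a threshold weighting.  Then it is PSPACE-hard to
  compute $V(S)$ to within additive error $1$.  This holds even when all
  stores have the same rate constraint, all of $n$, $m$ and the rates,
  capacities and demands are bounded by a polynomial in $T$, and the demands
  are conditionally independent given a three-state Markov chain.  If
  $w(d)=d^2$ for $d\ge0$, it holds with independent demands.
\end{theorem}

\begin{proof}
  Take an interval game from Lemma~\ref{lem:interval} and, independently of
  its random variables, the $o_\ell$ of Lemma~\ref{lem:test}.  The number
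  $q$ and positive integers $\Delta$ and $H$ are chosen at the end.  Put
  \[
    P=8G^3\Delta,\qquad h=P/(2H).
  \]
  Below, $0<c\le1\le C$ are rational constants which depend only on $w$.

  \emph{The instance.}  Time is divided into stages, each of which has a
  position.  First come $N-1$ \emph{game stages}, one for each variable, in
  the order in which the variables are set and with their positions.  Then
  comes a stage with position $\ell$ for each $o_\ell$.  The \emph{final
    stage} has position $N$.  The stages of the controlled variables and the
  final stage are \emph{long}, lasting $H$ periods.  The others are
  \emph{short}, lasting one period.  There are fewer than $2N$ short stages,
  and $H\le T\le3NH$.

  Let $\ell(t)$ be the position in period $t$.  The demand is
  \[
    d(t)=\nu(t)+o(t)+k(t),\qquad \nu(t)=\bigl(\ell(t)-\tfrac12\bigr)P .
  \]
  In a short stage $o(t)$ is $\Delta$ times the value of the associated
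  random variable, and $k(t)=0$.  In a long stage $o(t)=0$, and $k(t)\ge h$
  is specified below.  There are $N$ stores, each with rate constraint $P$,
  and with the nonincreasing capacities
  \[
    E_i=\sum_t\min\bigl(P,\,(\nu(t)-(i-1)P)^+\bigr).
  \]
  Thus $\Phi((\ell-1)P)=\sum_{t:\ell(t)\ge\ell}(\nu(t)-(\ell-1)P)$.  For a
  schedule $r$ put
  \[
    \xi(t)=r(t)-\nu(t),\qquad Z_\ell=\sum_{t:\,\ell(t)\ge\ell}\xi(t).
  \]
  By~\eqref{eq:deliver}, every deliverable schedule satisfies
  \begin{equation}
    \label{eq:Z}
    Z_\ell\le0,\qquad \ell=1,\dots,N .
  \end{equation}
  Conversely, if all $|\xi(t)|\le P/2$, then~\eqref{eq:Z} is sufficient.

  \emph{Prices.}  We shall choose a random multiplier $\lambda\ge0$.  Define
  the price
  \[
    \pi(t)=\E\bigl[\lambda\,\mathbf 1\{I\le\ell(t)\}\mid
    X(1),\dots,X(t)\bigr].
  \]
  For any policy let $R(t)=d(t)-r(t)\ge0$, and put
  \[
    B(t)=w(R(t))-w(k(t))-\pi(t)\bigl(R(t)-k(t)\bigr).
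  \]
  We have $R(t)-k(t)=o(t)-\xi(t)$.  Since the policy is non-anticipative,
  $\E\sum_t\pi(t)\xi(t)=\E\lambda Z_I$.  Hence, using~\eqref{eq:Z},
  \begin{equation}
    \label{eq:identity}
    \E\sum_tw(R(t))=V_0+\E\sum_tB(t)+\E\,\lambda|Z_I|,
  \end{equation}
  where $V_0=\E\sum_t\bigl(w(k(t))+\pi(t)o(t)\bigr)$ does not depend on the
  policy.

  We shall also choose an event $\mathcal N$, independent of the random
  variables of the game and of the $o_\ell$, with probability $p\ge c/N$.
  We arrange that $c\le\lambda\le C$ on $\mathcal N$, that in long stages
  \begin{equation}
    \label{eq:long}
    B(t)\ge-Ch^2,\qquad B(t)\le Ch^2\ \text{ if }|R(t)-k(t)|\le h,
  \end{equation}
  and that in short stages
  \begin{equation}
    \label{eq:short}
    B(t)\ge-C,\qquad B(t)\ge cR(t)-C\ \text{ on }\mathcal N .
  \end{equation}

  \emph{Quadratic weighting.}  Let $X(t)=o(t)$, let $\mathcal N$ be the sure
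  event, and let $\lambda=2$.  In long stages take
  $k(t)=\Pr(I\le\ell(t))\ge1/N$.  Then $\pi(t)=2k(t)$ and
  $B(t)=(R(t)-k(t))^2$.  In short stages
  $B(t)\ge R(t)^2-2R(t)\ge R(t)-9/4$.  Thus \eqref{eq:long} and
  \eqref{eq:short} hold, and the demands are independent.

  \emph{General weighting.}  The right derivative of $w$ is
  right-continuous and takes two different positive values.  So there are
  two bounded intervals in $(0,\infty)$ on which the slopes of $w$ lie in
  two disjoint compact subintervals of $(0,\infty)$.  Divide the first
  interval into pieces of length $2h$.  Their chord slopes $\sigma_i$ are
  increasing and bounded, so we can find $i$ with
  $\sigma_{i+1}-\sigma_{i-1}=O(h)$.  All slopes of $w$ on piece $i$ are then
  within $O(h)$ of $\sigma_i$.  Let $k_1$ be the midpoint of this piece, and
  let $L$ be a rational number in $[\sigma_i-h^2,\sigma_i]$.  The convex
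  function $w(R)-\sigma_iR$ attains its minimum on the piece.  Hence, for
  all $R\ge0$,
  \[
    w(R)-LR\ge w(R)-\sigma_iR\ge w(k_1)-Lk_1-O(h^2),
  \]
  while $w(R)-LR\le w(k_1)-Lk_1+O(h^2)$ on the piece.  Obtain $k_2$ and $U$
  in the same way from the second interval.  For small $h$, both $L$ and $U$
  are bounded away from zero and infinity, and $L/U\le1-c_0$ for a rational
  constant $c_0>0$.

  There may be no other usable slopes, so we must make the price in long
  stages equal to $L$ or $U$, whatever the position.  To this end introduce
  an independent \emph{regime}, which is initially \emph{normal} and may
  pass permanently to \emph{high} or to \emph{stopped}.  The state $X(t)$
  consists of the regime and $o(t)$.
  \begin{compactitem}
  \item In the normal regime, $k(t)=k_1$ in long stages.
  \item In the high regime, $k(t)=k_2$ in long stages.  Also
    $(o_1,o_2,\dots)$ is replaced by $(3G^2,0,\dots,0)$, and $I$ by $1$.
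  \item In the stopped regime there is no further demand, and we put
    $k(t)=o(t)=0$.
  \end{compactitem}
  Let $\lambda$ be $L$, $U$ or $0$ according as the last regime is normal,
  high or stopped, and let $\mathcal N$ be the event that it is normal.
  After stopping, $\pi(t)=B(t)=0$, so~\eqref{eq:identity} remains valid.

  The regime can change only at the end of a game stage.  After the $j$th of
  these, a normal regime stays normal with probability $s_j$, becomes high
  with probability $f_j$, and otherwise stops.  Put $\zeta=c_0/N$, and take
  $s_j=1-1/N$ for $j<N-1$ and $s_{N-1}=\zeta$.  Then $p\ge\zeta/3$.  Writing
  $\ell_j$ for the position of stage $j$, put
  \[
    \beta_j=s_j\cdots s_{N-1}\Pr(I\le\ell_j\mid\mathcal N),\qquad
    \alpha_j=\frac LU(1-\beta_j),\qquad f_j=\alpha_j-s_j\alpha_{j+1},
  \]
  with $\alpha_N=0$.  We have $0\le\beta_j\le\zeta$, and so, for $j<N-1$,
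  \[
    0\le\frac LU\Bigl(\frac1N-\zeta\Bigr)\le f_j
    \le\frac LU\Bigl(\frac1N+\zeta\Bigr)\le\frac1N .
  \]
  Also $0\le f_{N-1}\le L/U\le1-\zeta$.  Thus the transition probabilities
  are legitimate, and $\alpha_j$ is the probability of ending in the high
  regime when stage $j$ is normal.

  In the normal regime the price in game stage $j$ is therefore
  $U\alpha_j+L\beta_j=L$.  It is at most $L$ in the later short stages, and
  equals $L$ in the final stage.  In the high regime the price is always
  $U$.  This gives~\eqref{eq:long}.  Since $w(R)\ge UR-C$ for all $R\ge0$,
  it also gives~\eqref{eq:short}.

  \emph{True formulas.}  Follow a strategy which achieves $v=0$ with the
  stated bound on the variables.  In the stage of a controlled variable $u$
  take $\xi(t)=\Delta u/H$.  In short stages take $\xi(t)=o(t)$.  In the
  final stage take
  \[
    \xi(t)=-\frac\Delta H\max_\ell\,(Y_\ell+O_\ell).
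  \]
  Then $|\xi(t)|\le P/2$ throughout, $|\xi(t)|\le h$ in long stages, and
  \[
    Z_\ell=\Delta\Bigl(Y_\ell+O_\ell-\max_i\,(Y_i+O_i)\Bigr)\le0 .
  \]
  The schedule is therefore deliverable.  If the regime stops we serve
  nothing further, and have used only an initial part of such a schedule.

  In short stages $R(t)=B(t)=0$.  Unless the regime stops,
  $|Z_I|=\Delta e(Y)$, and this vanishes in the high regime.  By
  \eqref{eq:identity}, \eqref{eq:long} and Lemma~\ref{lem:test}(ii),
  \begin{equation}
    \label{eq:yes}
    V(S)\le V_0+CTh^2+2Cp\Delta G^3q^2 .
  \end{equation}

  \emph{False formulas.}  Take any policy.  Run it with the regime normal
  throughout, and give each controlled variable the value
  $\Delta^{-1}\sum\xi(t)$, the sum being over its stage.  This is a strategy
  for the game.  The resulting $Y$ is independent of the $o_\ell$, and
  $\E v\ge1/G$.  On $\mathcal N$,
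  \[
    Z_\ell=\Delta(Y_\ell+O_\ell)+Z_N
    -\sum_{t\text{ short},\ \ell(t)\ge\ell}R(t).
  \]
  By~\eqref{eq:Z} it follows that, on $\mathcal N$,
  \[
    |Z_I|\ge\max_\ell Z_\ell-Z_I\ge\Delta e(Y)-\sum_{t\text{ short}}R(t).
  \]
  Hence~\eqref{eq:short} gives, on every path,
  \[
    \sum_{t\text{ short}}B(t)+\lambda|Z_I|
    \ge c\Delta e(Y)\mathbf 1_{\mathcal N}-2NC .
  \]
  By \eqref{eq:identity}, \eqref{eq:long} and Lemma~\ref{lem:test}(i),
  \begin{equation}
    \label{eq:no}
    V(S)\ge V_0-CTh^2-2NC+\frac{cp\Delta q}{8G^2}.
  \end{equation}

  \emph{Choice of parameters.}  Take $q=c/(32CG^5)$, and put
  $\Gamma=cp\Delta q/(16G^2)$.  The last terms of \eqref{eq:yes} and
  \eqref{eq:no} are then $\Gamma$ and $2\Gamma$.  Choose $\Delta$ so that
  $\Gamma\ge2NC+5$.  Since $Th^2\le NP^2/H$, we may next choose $H$ so that
  $CTh^2\le1$, $h\le1/N$, and $h$ is as small as was required above.  Both
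  $\Delta$ and $H$ are polynomial in $G$.  Then
  \[
    V(S)\le V_0+\Gamma+1\qquad\text{or}\qquad V(S)\ge V_0+\Gamma+4,
  \]
  according as the formula is true or false.  Finally,
  \[
    V_0=\E\sum_tw(k(t))+\E\,\lambda\sum_{t:\,\ell(t)\ge I}o(t),
  \]
  and by Lemma~\ref{lem:test}(iii) this can be computed to within $1/4$ in
  polynomial time.  An estimate of $V(S)$ to within $1$ therefore decides
  the formula.
\end{proof}

\begin{remark}
  \label{rem:policies}
  The hardness applies to policies as well as to their values.  Suppose that
  $w$ is as in Theorem~\ref{thm:hard} and has polynomial growth, so that
  costs in the above instances are polynomially bounded.  If a policy within
  $1/2$ of the optimum could be carried out in polynomial time, simulation
  would estimate $V(S)$ to within $1$, giving
  $\mathrm{PSPACE}=\mathrm{BPP}$.  Either part of Theorem~\ref{thm:approx}
  yields a policy for $S$ within $\delta V(\emptyset)$ of the optimum; in
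  part (a), divide the schedule by $1+\delta$.  Thus, unless these classes
  coincide, neither guarantee can be obtained in time polynomial also in
  $1/\delta$.
\end{remark}

\begin{remark}
  Theorem~\ref{thm:approx} does not bound the relative error in $V(S)$
  itself when the stores are not enlarged.  We do not know whether that
  problem has a polynomial-time approximation scheme.  The constants in
  Theorem~\ref{thm:approx} are also too large for direct practical use.
\end{remark}

\section{Contributions of stores to weighted EEU minimisation}
\label{sec:contributions}

A capacity market needs the contribution $V(S)-V(S\cup\{i\})$ of each
further store $i$.  For a threshold weighting this can be estimated by
simulating the greedy policy.  For every other weighting considered in
Section~\ref{sec:exact}, computing such contributions to inverse-polynomial
accuracy is PSPACE-hard under Turing reductions, provided that
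$V(\emptyset)$ can be evaluated.  Indeed, the contributions of the stores,
added one at a time, sum to $V(\emptyset)-V(S)$.

A set of stores can nevertheless be valued to within a small change in its
size.  Define its equivalent firm capacity $\efc(S)$ as the least $z\ge0$
such that $\E\sum_tw(d(t)-z)\le V(S)$.  Define $\hat z$ in the same way,
with the number $\hat V$ of Theorem~\ref{thm:approx}(a) in place of $V(S)$.
Since $V((1+\delta)S)\le\hat V\le V(S)$, we have
\[
  \efc(S)\le\hat z\le\efc((1+\delta)S).
\]

\section{Examples}
\label{sec:examples}

We give one example for each of the two theorems.

\begin{example}
  The \emph{rolling intrinsic} heuristic (see~\cite{CZ,Sec}) acts at each
  time as if future demand were equal to a forecast, which we take to be its
  conditional mean.  It has no guarantee like that of
  Theorem~\ref{thm:approx}.  Let $w(d)=d^2$ and take one store with $P=E=1$.
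  For an integer $j\ge2$, let the demand be $1/j^2$ in each of the first
  $j^2$ periods.  In one last period let it be $1$ with probability $1/j$,
  and otherwise $0$.

  The heuristic keeps less than $1/j$ for the last period.  It therefore
  reduces the weighted EEU by at most $1/j^2$ in the earlier periods and
  $2/j^2$ in the last.  Keeping all the energy for the last period reduces
  it by $1/j$.  The heuristic thus obtains at most a fraction $3/j$ of the
  possible reduction.
\end{example}

\begin{example}
  Suppose that unmet demand up to one unit is absorbed by voltage reduction,
  and that any excess causes disconnections at a higher unit cost.  Then
  $w(d)=d^++\theta(d-1)^+$, and \Pb\ is a multistage stochastic linear
  programme whose probabilities do not depend on the decisions.  For
  $\theta=0$ the greedy LRTF policy is optimal on every path.  For every
  fixed rational $\theta>0$ the problem is PSPACE-hard by
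  Theorem~\ref{thm:hard}.  The same follows for any model which contains
  this one, such as the scheduling of parallel hydro reservoirs, without
  inflows, alongside two thermal generators with different positive running
  costs.
\end{example}

\end{document}
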